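# Smooth Local Minima of Variational Autoencoders Are Nearly Orthogonal (and Nearly Global)

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolínek, Zietlow and Martius explained the alignment of VAE representations by a theorem with two parts: local minima are global, and their decoder Jacobians have orthogonal columns. That theorem concerns a surrogate problem, in which the loss is linearized and each sample rotates its own Jacobian. We prove both parts, with explicit error terms, for the implemented $\beta$-VAE loss and a single nonlinear bi-Lipschitz decoder. In the polarized regime, if the Jacobian varies by at most $\eta$ across the width of the encoder noise, then at every local minimum the mean squared cosine between its columns is $O(\eta)$. If the data also have a smooth density on the image of the decoder, the loss is within $O(\eta\log(1/\beta))$ nats of the optimum over all decoders, encoders and priors. The mechanism is an instability: a non-orthogonal decoder has negative curvature along an oscillating shear of the latent space.

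## 1 Introduction

The Variational Autoencoder (VAE) [2] and the $\beta$-VAE [3] often learn latent coordinates with separate meanings. The likelihood cannot account for this, because it is unchanged by every transformation of the latent space that preserves the prior [22].

Rolínek, Zietlow and Martius [1] traced the effect to the diagonal covariance of the encoder. Their main theorem says that a simplified VAE loss has no spurious local minima and that its minima have orthogonal Jacobian columns. Later work computed the price of non-orthogonality for nonlinear decoders [7, 9]. But a model can sit in a local minimum while paying this price, since the Jacobians of one decoder cannot be adjusted separately. To our knowledge, results that exclude such minima for the implemented loss are limited to linear models.

In this paper, we exclude them for smooth nonlinear decoders. Under the approximations of [1], we obtain both conclusions exactly, using only changes that one decoder can realize (Theorem 2). We then remove the approximations and obtain both conclusions with error bounds (Theorem 3).

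The analysis has two distinctive features. (a) It uses only first and second derivatives of the loss, and never assumes that the model is near-optimal or that its evidence lower bound (ELBO) is nearly tight. (b) It establishes near-optimality among all VAEs, whereas [1] compares a model only with rotations of itself and redistributions of its variances.

## 2 Background

### 2.1 Variational autoencoders

Let $x$ be a random vector in $\mathbb R^n$. A *model* consists of a decoder $f:\mathbb R^d\to\mathbb R^n$ and a measurable encoder $z=\mu(x)+\sigma(x)\varepsilon$. Here $\sigma$ is a positive diagonal matrix, and $\varepsilon$ has the standard Gaussian density $p$, which is also the prior. The law $q$ of $z$ is the *aggregated posterior*.

Put $s=\sqrt{\beta/2}$ and $\ell_x(z)=|x-f(z)|^2/(2s^2)$. The implemented loss, divided by $\beta$, is $L=\mathbb E L_x$, where
$$
L_x=\mathbb E_\varepsilon\,\ell_x(\mu+\sigma\varepsilon)+\tfrac12\sum_j\left(\mu_j^2+\sigma_j^2-\log\sigma_j^2-1\right).\tag{1}
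$$

Matrix norms are Frobenius norms. A random vector $u$ with density $\pi$ has differential entropy $H(u)$ and Fisher information $\mathcal I(u)=\mathbb E|\nabla\log\pi(u)|^2$. We also write $\mathcal I(\pi|p)=\mathbb E|\nabla\log(\pi/p)(u)|^2$.

### 2.2 Orthogonality of the decoder

Let $J=Df$ have columns $c_1,\dots,c_d$, and put
$$
R_{jk}=\frac{c_j\cdot c_k}{|c_j||c_k|},\qquad \operatorname{vol}J=\sqrt{\det J^\top J}.
$$
By Hadamard's inequality,
$$
\sum_j\log|c_j|-\log\operatorname{vol}J=-\tfrac12\log\det R\ \ge 0,\tag{2}
$$
with equality exactly for orthogonal columns.

In the *polarized regime* of [1], each latent coordinate either has small variance or is ignored by the decoder. As in their proof, we discard the ignored coordinates.

**Theorem 1 (Theorem 2 of [1], rephrased).** *Fix full-rank Jacobians $J_1,\dots,J_N$. Minimize $\sum_i\log\mathbb E_\varepsilon|J_iV_i\sigma^i\varepsilon|^2$ over orthogonal matrices $V_i$ and positive diagonal matrices $\sigma^i$, with $\sum_i\log\det\sigma^i$ fixed. Then (a) all local minima are global, and (b) at a minimum each $J_iV_i$ has orthogonal columns.*

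### 2.3 Related work

Two works are closest to ours. Lucas et al. [4] prove that for linear VAEs the ELBO adds no spurious local optima to the likelihood and recovers the principal directions; see also [5]. Reizinger et al. [9] treat a fixed smooth invertible decoder with its optimal encoder. They show that, as the noise vanishes, the ELBO tends to the log-likelihood minus (2), the contrast of independent mechanism analysis [10]. This identifies the limiting objective but does not describe its local minima.

Kumar and Poole [7], Nakagawa et al. [8] and Sorrenson et al. [12] derive orthogonality at optima from Taylor or Laplace approximations. Allen [11] starts from an exact identity for optimal covariances [13] and assumes that its two terms are separately diagonal. In the other direction, Dai et al. [6] construct bad local minima of nonlinear VAEs. These are collapsed models, which our assumptions exclude.

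Several of our tools are borrowed. Oscillating shears are the classical test for the Legendre–Hadamard condition [14], and they underlie the theory of fine phase mixtures [15]. We bound entropy with an inequality of Ledoux, Nourdin and Peccati [16], and we obtain the required Stein kernel by Hilbert space duality, as in [17]. The comparison with other models adapts Shannon's lower bound [21] to the rate–distortion view of the ELBO [20].

## 3 Results

### 3.1 The problem with independent rotations

The matrices $V_i$ in Theorem 1 stand for a change of latent coordinates. By Liouville's rigidity theorem, a $C^1$ map whose Jacobian is a rotation throughout a connected open set is a rigid motion. Hence:

> **On a continuum of codes, a change of coordinates cannot rotate the Jacobians independently.**

What can be realized is the passage from $(f,\mu)$ to $(f\circ\phi,\ \phi^{-1}\circ\mu)$ for a diffeomorphism $\phi$. This leaves the reconstruction $f(\mu(x))$ unchanged. If we linearize the decoder and drop $\sigma_j^2$ from the KL term, as in [1], the part of (1) that varies is
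$$
L_{\rm lin}=\mathbb E\Big[\sum_j\frac{\sigma_j^2|c_j(\mu)|^2}{2s^2}+\frac{|\mu|^2}{2}-\sum_j\log\sigma_j\Big].\tag{3}
$$

Let $\mathcal G$ be either the group of all $C^1$ diffeomorphisms of $\mathbb R^d$ or the subgroup that preserves $p$. We minimize (3) over those $\phi\in\mathcal G$ and $\sigma$ for which its terms are integrable. Local minimality is required only along flows in $\mathcal G$ of smooth compactly supported vector fields, accompanied by uniformly $O(t)$ changes of $\log\sigma$.

**Theorem 2 (Linearized loss).** *Let $f$ be $C^1$ with $J$ of rank $d$ everywhere. For any data distribution and either group $\mathcal G$:*

*(a) Each local minimum of (3) is a global minimum.*

*(b) At each local minimum, the Jacobian has orthogonal columns on the support of the mean codes.*

*If $\mathcal G$ is the full group, the mean codes at a local minimum also have law $p$.*

### 3.2 Wrinkling the implemented loss

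We now return to (1). Fix once a nonzero smooth function $\chi$ supported in the unit ball, and a constant $B\ge1$. Let $0<s\le1/2$. Except in Supplement A.2 and Corollary 1, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $d$ and $B$. In particular, they do not depend on $n$.

**Definition 1 (Wrinkle).** Choose indices $j\ne k$, a center $z_0$, a radius $r\in[s,1]$, and $\rho$ with $B^{-2}\le|\rho|\le B^2$. Put
$$
a=\rho e_j+e_k,\qquad \xi=\rho^{-1}e_j-e_k,\qquad P=e_je_j^\top-e_ke_k^\top,\qquad \lambda=\sqrt{sr},
$$
so that $a\cdot\xi=0$. Write $\zeta=(\mu(x)-z_0)/r$. For a phase $\theta$, let
$$
v(z)=\lambda\,\chi\Big(\frac{z-z_0}{r}\Big)\sin\Big(\frac{\xi\cdot z}{\lambda}+\theta\Big)a,\qquad w(x)=\chi(\zeta)\cos\Big(\frac{\xi\cdot\mu}{\lambda}+\theta\Big).
$$
For small $|t|$, the *wrinkle* is the path of models
$$
f_t=f\circ(\mathrm{id}+tv),\qquad \mu_t=(\mathrm{id}+tv)^{-1}(\mu),\qquad \sigma_t=\sigma e^{-twP}.
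$$
Its *curvature* $\mathcal C$ is $\frac{d^2}{dt^2}L\big|_{t=0}$, averaged over $\theta\in[0,2\pi]$.

A wrinkle places one residual unit in front of the decoder and keeps the encoder diagonal. To describe its effect, define
$$
h(x)=\mathbb E_\varepsilon\big[(\varepsilon\varepsilon^\top-I)\,\ell_x(\mu+\sigma\varepsilon)\big],\qquad M(x)=1+\big(\operatorname{Var}_\varepsilon\ell_x(\mu+\sigma\varepsilon)\big)^{1/2}.
$$
The matrix $h$ is the Hessian of the reconstruction loss in the variable $\varepsilon$, averaged over the noise. For an affine decoder, $h_{jk}=\sigma_j\sigma_k\,c_j\cdot c_k/s^2$.

**Proposition 1 (Curvature of a wrinkle).** *Let $f$ be measurable, let $L$ and $\mathbb EM$ be finite, and let $s/B\le\sigma_i(x)\le Bs$ for all $i$ and $x$. With $y=\rho\sigma_k/\sigma_j$,*
$$
\Big|\mathcal C+2\operatorname{sgn}(\rho)\,\mathbb E\big[\chi(\zeta)^2h_{jk}\big]\Big|\le C\,\mathbb E\Big[e^{-|\zeta|}\Big(M\frac sr+M\big|\log|y|\big|+s|\mu|\Big)\Big].
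$$
*The same holds for any nonnegative measurable reconstruction loss $\ell_x(z)=\ell(x,f(z))$.*

Stationarity in $\sigma$ constrains only the diagonal of $h$. Since the sign of $\rho$ is free, Proposition 1 shows that the second-order condition also constrains the off-diagonal entries.

### 3.3 The main result

The central claim is the following.

> **A smooth VAE that is far from orthogonal always has a direction of descent.**

We first make the polarized regime and the smoothness of the decoder quantitative.

**Definition 2.** Let $s\le\eta\le1$. A model is *$\eta$-regular* if:

- **(R1)** For all $z,z'$, we have $B^{-1}|z-z'|\le|f(z)-f(z')|\le B|z-z'|$ and $\|J(z)-J(z')\|\le\eta|z-z'|/s$.
- **(R2)** $s/B\le\sigma_j(x)\le Bs$ for all $j$ and $x$.
- **(R3)** $\mathbb E|x-f(\mu)|^4\le Bs^4$ and $\mathbb E|\mu|^2\le B$.

A decoder with bounded second derivatives has $\eta$ of order $\sqrt\beta$. Condition (R1) also permits second derivatives that diverge as $\beta\to0$.

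**Definition 3.** An $\eta$-regular model is *$\eta$-critical* if:

- **(C1)** The encoder gradient $g(x)=(\sigma\nabla_\mu L_x,\ \nabla_{\log\sigma}L_x)$ satisfies $\mathbb E|g|^4\le\eta^4$.
- **(C2)** For each smooth compactly supported field $v$, with $\bar v(x)=\mathbb E_\varepsilon v(z)$,
$$
\Big|\tfrac{d}{dt}L\big(f\circ(\mathrm{id}+tv),\ \mu-t\bar v,\ \sigma\big)\big|_{t=0}\Big|^2\le\eta\,\mathbb E\|Dv(z)\|^2.
$$
- **(C3)** Each wrinkle of radius $r=s/\sqrt\eta$ has $\mathcal C\ge-\sqrt\eta\,\mathbb Ee^{-|\zeta|}$.

By a *local minimum* of $L$ we mean a model that is locally minimal along three kinds of paths: wrinkles, the paths in (C2), and paths adding $t$ times a bounded function of $x$ to $(\mu,\log\sigma)$. A regular local minimum satisfies (C1)–(C3) with zero on the right-hand sides.

**Theorem 3 (Main result).** *Every $\eta$-critical model, and in particular every $\eta$-regular local minimum of the implemented loss (1), has the following properties.*

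*(a) **Near-optimality.** Suppose that a random vector $u\in\mathbb R^d$, jointly distributed with $x$, satisfies*
$$
\mathbb E|x-f(u)|^2\le\delta^2s^2,\qquad s^2\,\mathcal I(u)\le\delta^2\tag{4}
$$
*for some $\delta\in(0,1]$. Then*
$$
L\le L'+C\big(\eta\log(1/s)+\delta\big)
$$
*for the loss $L'$ of every VAE with the same $\beta$ and square reconstruction loss. The latent space, prior, encoder distributions and measurable decoder of that VAE are arbitrary.*

*(b) **Near-orthogonality.** Without assumption (4),*
$$
\mathbb E\|R(\mu(x))-I\|^2\le C\eta\qquad\text{and}\qquad D_{\rm KL}(q\,\|\,p)\le C\eta\log(1/s).
$$

Condition (4) says that, at the resolution of the noise, the data look like a density on the image of the decoder. That density may be far from the one the model generates. For full-dimensional data the condition is automatic.

**Corollary 1.** *Let $n=d$ and $\mathcal I(x)<\infty$, and fix $B,\Lambda\ge1$. As $\beta\to0$, uniformly over all $\Lambda s$-regular local minima of (1), the mean squared cosines are $O(\sqrt\beta)$ and $L$ is within $O(\sqrt\beta\log(1/\beta))$ of its global infimum.*

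Two remarks clarify the scope.

- Regular local minima exist in some cases. For nonsingular Gaussian data with $n=d$ and small $\beta$, the probabilistic PCA solution [4] is one. We do not claim that they exist for all data.
- Because of the tolerances in Definition 3, the theorem says something about every regular model. If a conclusion fails, then (C1), (C2) or (C3) fails, so the model has a sizable gradient or a wrinkle of sizable negative curvature. This is a strict saddle property in the sense of [23].

## 4 Proof outline

We explain the mechanism on an example. Complete proofs are in the Supplementary Material.

### 4.1 Imitating a full covariance

Take a linear decoder with two unit columns of cosine $R_{12}>0$, and let $\sigma_1=\sigma_2=s$. Shear the latent space and rescale the noise, so that the decoder receives the noise $sA_t\varepsilon$, where
$$
A_t=\begin{pmatrix}1+t&-t\\ t&1-t\end{pmatrix}\begin{pmatrix}e^{-t}&0\\0&e^{t}\end{pmatrix},\qquad A_tA_t^\top=\begin{pmatrix}1&-2t^2\\-2t^2&1\end{pmatrix}+O(t^3).
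$$
The product $\sigma_1\sigma_2$ is unchanged, but the noise is now negatively correlated. The stochastic part of the reconstruction loss falls from $1$ to $1-2R_{12}t^2+O(t^3)$.

### 4.2 Gluing shears

The leading gain is even in $t$. Moreover, the shears with parameters $t$ and $-t$ agree on the line $z_1=z_2$, so they can alternate on thin parallel strips. Distinct rotations cannot be glued in this way. Every strip gains, while no code moves far.

A wrinkle is the smooth version of this pattern. The relative cost of strips of width $\lambda$ is $(s/\lambda)^2$, because the noise reaches across strips. Confining the pattern to a ball of radius $r$ costs $(\lambda/r)^2$. The choice $\lambda=\sqrt{sr}$ balances the two.

### 4.3 From orthogonality to optimality

Once the columns are nearly orthogonal, condition (C2) says that $q$ nearly obeys the Gaussian integration by parts formula. Hence $q$ is close to the prior. Non-orthogonality and mismatch with the prior are the two main terms by which $L$ exceeds Shannon's lower bound, and that bound applies to every VAE.

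## 5 Discussion

Both conclusions of [1] survive, up to explicit errors, when the surrogate problem is replaced by the implemented loss of a smooth decoder. The responsible move is an oscillating shear, and its effect appears at second order.

The results concern function space, and a fixed network that cannot express wrinkles may have other local minima. Collapsed models and decoders that are rough at the noise scale lie outside Theorem 3. We do not claim that its rates are optimal. Whether adding wrinkles during training helps in practice is a question for experiments.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 3

**Proof strategy.** We derive part (b) from Proposition 1 and then prove that proposition. For part (a), we bound $L$ from above and $L'$ from below by the same quantity.

**Technical lemmas.** We use two published inequalities.

**Lemma 1 (HSI inequality, [16, Theorem 2.2]).** *Let $q$ be centered with a smooth density. Let $\tau$ be a Stein kernel of $q$, that is, $\mathbb E_q[z\cdot v]=\mathbb E_q\langle\tau,Dv\rangle$ for smooth test fields $v$. With $S^2=\mathbb E_q\|\tau-I\|^2$,*
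$$
D_{\rm KL}(q\|p)\le\tfrac12S^2\log\big(1+\mathcal I(q|p)/S^2\big).
$$

**Lemma 2 (HWI inequality, [18]; see [19, Chapters 9–10] for this form).** *For laws $\pi,q$ with finite second moments and quadratic Wasserstein distance $W_2(\pi,q)$,*
$$
D_{\rm KL}(\pi\|p)\le D_{\rm KL}(q\|p)+W_2(\pi,q)\sqrt{\mathcal I(\pi|p)}.
$$

We also need a Gaussian integral over the image of the decoder.

**Lemma 3.** *Assume (R1) and $s\le s'\le2s$. For every $\hat x\in\mathbb R^n$,*
$$
Z(\hat x):=\int e^{-|f(z)-\hat x|^2/(2s'^2)}\operatorname{vol}J(z)\,dz\le(2\pi s'^2)^{d/2}(1+C\eta).
$$

*Proof.* Let $z_*$ minimize $|f(z)-\hat x|$. Put $J_*=J(z_*)$ and $\nu=(f(z_*)-\hat x)/s'$, so that $J_*^\top\nu=0$. By (R1),
$$
\Delta:=\frac{f(z_*+s'\varepsilon)-f(z_*)}{s'}=J_*\varepsilon+O(\eta|\varepsilon|^2),\qquad |\varepsilon|/B\le|\Delta|\le B|\varepsilon|.
$$
Thus $U=|\nu+\Delta|^2$ and $U_0=|\nu|^2+|J_*\varepsilon|^2$ differ by $O(\eta(|\nu|+|\varepsilon|)|\varepsilon|^2)$.

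Minimality gives $|\nu+\Delta|\ge|\nu|$, and hence also $|\nu+\Delta|\ge|\Delta|/2$. So both $U$ and $U_0$ are at least $c(|\nu|^2+|\varepsilon|^2)$. The mean value theorem now gives $\int|e^{-U/2}-e^{-U_0/2}|\,d\varepsilon\le C\eta$.

Finally, $\operatorname{vol}J(z_*+s'\varepsilon)\le\operatorname{vol}J_*+C\eta|\varepsilon|$ and $\operatorname{vol}J_*\int e^{-U_0/2}d\varepsilon\le(2\pi)^{d/2}$. Substituting $z=z_*+s'\varepsilon$ proves the claim. ∎

**Initial considerations.** By (R1), the eigenvalues of $J^\top J$ lie in $[B^{-2},B^2]$. Consequently $R$, $\log|c_j|$ and $\log\operatorname{vol}J$ are $(C\eta/s)$-Lipschitz functions of $z$.

For each $x$, put
$$
\hat\sigma=\sigma/s,\qquad F(\varepsilon)=\frac{f(\mu+\sigma\varepsilon)-x}{s},\qquad A=J(\mu)\hat\sigma,\qquad b=1+|F(0)|+\frac{|g|}{\eta}.
$$
Then $\mathbb Eb^4\le C$ by (R3) and (C1). Write $\ell(\varepsilon)=\ell_x(\mu+\sigma\varepsilon)=\frac12|F(\varepsilon)|^2$. Since $\|DF\|\le C$ and $DF(\varepsilon)=A+O(\eta|\varepsilon|)$,
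$$
\begin{aligned}
F(\varepsilon)&=F(0)+A\varepsilon+O(\eta|\varepsilon|^2),\\
\nabla\ell(\varepsilon)&=A^\top F(0)+A^\top A\varepsilon+O\big(\eta b(1+|\varepsilon|^2)\big).
\end{aligned}\tag{5}
$$
Also $|\nabla\ell|\le C(|F(0)|+|\varepsilon|)$. This bound justifies taking first derivatives of $L$ under the expectation. With the Gaussian Poincaré inequality it gives $M\le Cb$.

Gaussian integration by parts gives $h=\mathbb E_\varepsilon[\nabla\ell\,\varepsilon^\top]=A^\top A+O(\eta b)$. The components of $g$ are
$$
\sigma\nabla_\mu L_x=\mathbb E_\varepsilon\nabla\ell+\sigma\mu,\qquad \partial_{\log\sigma_j}L_x=h_{jj}+\sigma_j^2-1.
$$
Now use $|g|\le\eta b$, $s\le\eta$ and $(A^\top A)_{jj}=\hat\sigma_j^2|c_j(\mu)|^2\in[B^{-4},B^4]$. We obtain
$$
|A^\top F(0)|\le C\eta(b+|\mu|),\qquad \log\big(\hat\sigma_j|c_j(\mu)|\big)=O(\eta b),\tag{6}
$$
and therefore
$$
A^\top A=R(\mu)+O(\eta b),\qquad h=R(\mu)+O(\eta b).\tag{7}
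$$

**Proof of Theorem 3(b).**

*Orthogonality.* Fix $j\ne k$ and $r=s/\sqrt\eta$. Then $r\in[s,1]$ and $s/r=\eta r/s=\sqrt\eta$. For a center $z_0$, take $|\rho|=|c_k(z_0)|/|c_j(z_0)|$ and choose the sign so that $\rho R_{jk}(z_0)\ge0$. By (6), (7) and the Lipschitz bounds,
$$
\log|y|=O(\eta b+\sqrt\eta|\zeta|),\qquad h_{jk}=R_{jk}(z_0)+O(\eta b+\sqrt\eta|\zeta|).
$$
Let $Y=b^2+|\mu|$, so that $\mathbb EY^2\le C$. Proposition 1 and (C3) give
$$
|R_{jk}(z_0)|\ \mathbb E\chi(\zeta)^2\le C\sqrt\eta\ \mathbb E\big[e^{-|\zeta|}(1+|\zeta|)Y\big].
$$

Multiply by $r^{-d}|R_{jk}(z_0)|$ and integrate over $z_0\in\mathbb R^d$. Inside the expectations substitute $z_0=\mu-r\zeta$, and use $|R_{jk}(z_0)-R_{jk}(\mu)|\le C\sqrt\eta|\zeta|$. For $X=\mathbb ER_{jk}(\mu)^2$ this yields
$$
cX-C\eta\le C\sqrt\eta\ \mathbb E\big[Y(|R_{jk}(\mu)|+\sqrt\eta)\big]\le C\sqrt{\eta X}+C\eta.
$$
Hence $X\le C\eta$. Summing over pairs proves the first bound.

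*The aggregated posterior.* Let $\omega=\nabla\ell(\varepsilon)+\sigma z-\varepsilon$ and $\omega_0=\omega-\mathbb E_\varepsilon\omega$. By (5) and (7),
$$
\omega_0=(R(\mu)-I)\varepsilon+O\big(\eta b(1+|\varepsilon|^2)\big),
$$
so the first bound gives $\mathbb E|\omega_0|^2\le C\eta$.

The derivative in (C2) is $\mathbb E[\nabla\ell_x(z)\cdot(v(z)-\bar v)-\mu\cdot\bar v]$. Substituting $\nabla\ell_x(z)=\sigma^{-1}(\omega+\varepsilon)-z$ and integrating by parts in $\varepsilon$ turns it into
$$
\mathbb E_q[\operatorname{div}v-z\cdot v]+\mathbb E\big[\sigma^{-1}\omega_0\cdot(v(z)-\bar v)\big].
$$
The Gaussian Poincaré inequality gives $\mathbb E_\varepsilon|v(z)-\bar v|^2\le B^2s^2\,\mathbb E_\varepsilon\|Dv(z)\|^2$. Therefore (C2) implies
$$
\big|\mathbb E_q[z\cdot v-\operatorname{div}v]\big|\le C\sqrt\eta\,\|Dv\|_{L^2(q)}.
$$

By the Riesz representation theorem there is a matrix field $\tau$ with $\mathbb E_q[z\cdot v]=\mathbb E_q\langle\tau,Dv\rangle$ and $\mathbb E_q\|\tau-I\|^2\le C\eta$. Since $\mathbb E_q|z|^2<\infty$, a cutoff extends this identity to all smooth $v$ with $v,Dv\in L^2(q)$. Constant fields show that $q$ is centered.

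The density of $q$ is smooth by (R2). Convexity of the Fisher information gives
$$
\mathcal I(q|p)\le\mathbb E\Big[|\mu|^2+\sum_j(\sigma_j-\sigma_j^{-1})^2\Big]\le C/s^2.
$$
The bound in Lemma 1 increases with $S^2$. As $\eta\ge s$, it yields $D_{\rm KL}(q\|p)\le C\eta\log(1/s)$. ∎

**Proof of Proposition 1.** Fix $x$, and keep the notation $\hat\sigma=\sigma/s$ and $\ell(\varepsilon)=\ell_x(\mu+\sigma\varepsilon)$. We never differentiate $\ell$.

*Step 1: normalized coordinates.* Put
$$
\kappa=\sqrt{s/r},\quad \hat a=\hat\sigma^{-1}a,\quad \hat\xi=\hat\sigma\xi,\quad \vartheta=\xi\cdot\mu/\lambda+\theta,\quad \Theta=\kappa\,\hat\xi\cdot\varepsilon+\vartheta.
$$
Then $\hat a\cdot\hat\xi=0$ and
$$
V(\varepsilon):=\sigma^{-1}v(\mu+\sigma\varepsilon)=\kappa^{-1}\chi(\zeta+\kappa^2\hat\sigma\varepsilon)\sin\Theta\ \hat a.
$$
The reconstruction loss along the wrinkle is $\mathbb E_\varepsilon\ell(T_t\varepsilon)$, where
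$$
T_t\varepsilon=(\mathrm{id}+tV)(m_t+e^{-twP}\varepsilon),\qquad m_t+tV(m_t)=0.
$$

Let dots denote $t$-derivatives at $0$, and put $\Gamma(\varepsilon)=DV(\varepsilon)V(0)$. Then $\dot m=-V(0)$ and $\ddot m=2\Gamma(0)$, so
$$
\begin{aligned}
\dot T&=\int_0^1DV(\alpha\varepsilon)\varepsilon\,d\alpha-wP\varepsilon,\\
\ddot T&=2\Gamma(0)-2\Gamma(\varepsilon)+w^2P^2\varepsilon-2w\,DV(\varepsilon)P\varepsilon.
\end{aligned}\tag{8}
$$
Here $w=\chi(\zeta)\cos\vartheta$. With $\zeta'=\zeta+\kappa^2\hat\sigma\varepsilon$,
$$
\begin{aligned}
DV(\varepsilon)&=\hat a\big(\chi(\zeta')\cos\Theta\ \hat\xi+\kappa\sin\Theta\ \hat\sigma\nabla\chi(\zeta')\big)^\top,\\
\Gamma(\varepsilon)&=\chi(\zeta)\sin\vartheta\,\sin\Theta\,\big(a\cdot\nabla\chi(\zeta')\big)\,\hat a.
\end{aligned}\tag{9}
$$
The factor $\kappa^{-1}$ has disappeared from $\Gamma$ because $\hat a\cdot\hat\xi=0$.

*Step 2: differentiating the density.* Let $p_t$ be the density of $T_t\varepsilon$. For a fixed wrinkle, $V$ and its derivatives are bounded uniformly in $x$ and $\theta$. By the change of variables formula, $p_t$ and its first two $t$-derivatives are therefore bounded by a constant times $e^{-3|\varepsilon|^2/8}$ for small $|t|$.

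This majorant divided by $p$ lies in $L^2(p)$. After subtracting $\mathbb E_\varepsilon\ell$ from $\ell$, the Cauchy–Schwarz inequality and $\mathbb EM<\infty$ allow us to differentiate twice under all integrals. Testing $p_t$ against smooth compactly supported functions identifies its second derivative:
$$
K:=\frac{\ddot p}{p}=\frac1p\Big(\sum_{i,l}\partial_i\partial_l(\dot T_i\dot T_l\,p)-\sum_i\partial_i(\ddot T_i\,p)\Big).
$$
Thus the second derivative of the reconstruction loss is $\mathbb E_\varepsilon[(\ell-\mathbb E_\varepsilon\ell)K]$.

*Step 3: averaging the phase.* Hold $\zeta$, $\hat\sigma$ and $\rho$ fixed, and regard $\kappa\in[-1,1]$ and $\vartheta$ as free parameters in (8) and (9). These formulas are smooth in $\kappa$, and they vanish when $|\zeta|>1+B|\varepsilon|$. Hence
$$
|\partial_\kappa^2K|\le C(1+|\varepsilon|)^C\,\mathbf 1\{|\zeta|\le1+B|\varepsilon|\}.
$$
The right-hand side has $L^2(p)$ norm at most $Ce^{-|\zeta|}$.

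The formulas are also invariant under $(\kappa,\vartheta)\mapsto(-\kappa,-\vartheta)$. So the average of $K$ over $\vartheta$ is even in $\kappa$. By Taylor's theorem, replacing $\kappa$ by $0$ changes the averaged second derivative by at most $CM\kappa^2e^{-|\zeta|}=CM(s/r)e^{-|\zeta|}$.

*Step 4: the value at $\kappa=0$.* Now $\Gamma$ is constant and $DV=wN$, where $N=\hat a\hat\xi^\top$. In the coordinates $(j,k)$,
$$
N=\begin{pmatrix}1&-y\\1/y&-1\end{pmatrix},\qquad \dot T=w(N-P)\varepsilon,\qquad \ddot T=w^2(P^2-2NP)\varepsilon.
$$
These are the derivatives of the linear map $(I+twN)e^{-twP}$. It sends $p$ to a centered Gaussian whose covariance satisfies
$$
\dot\Sigma=w(y^{-1}-y)\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \ddot\Sigma=2w^2\begin{pmatrix}y^2-1&-(y+y^{-1})\\-(y+y^{-1})&y^{-2}-1\end{pmatrix}.
$$
Centered Gaussian densities obey $\partial_tp_t=\frac12\sum_{i,l}(\partial_t\Sigma_t)_{il}\,\partial_i\partial_lp_t$. Applying this twice shows that the second derivative at $\kappa=0$ is
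$$
w^2\Big[(y^2-1)h_{jj}+(y^{-2}-1)h_{kk}-2(y+y^{-1})h_{jk}+(y-y^{-1})^2\,\mathbb E_\varepsilon\big[(\varepsilon_j^2-1)(\varepsilon_k^2-1)\ell\big]\Big].
$$
The four moments of $\ell$ in this expression are $O(M)$, and $B^{-4}\le|y|\le B^4$. The phase average of $w^2$ is $\chi(\zeta)^2/2$. So the average of the expression is
$$
\chi(\zeta)^2\Big(-2\operatorname{sgn}(\rho)\,h_{jk}+O\big(M\big|\log|y|\big|\big)\Big).
$$

*Step 5: the KL term.* The determinant of $\sigma_t$ is constant. The second derivative of the KL term is therefore
$$
|v(\mu)|^2+2\mu\cdot Dv(\mu)v(\mu)+2w^2(\sigma_j^2+\sigma_k^2).
$$
For small $|t|$ the first two derivatives of this term are bounded by a constant times $1+|\mu|$, so they commute with the expectation over $x$.

The displayed expression vanishes unless $|\zeta|\le1$. We have $|v|^2\le Csr$. Since $a\cdot\xi=0$, we also have $|Dv\,v|\le C\lambda^2/r=Cs$. The expression is thus $O(e^{-|\zeta|}(s/r+s|\mu|))$.

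Adding Steps 3–5 and averaging over $x$ proves the proposition. ∎

**Proof of Theorem 3(a).** We compare both losses with
$$
L_*=H(u)+\mathbb E\log\operatorname{vol}J(u)-\tfrac d2\log(2\pi s^2).
$$

*The mean reconstruction is accurate.* Given $x$, let $z_*$ minimize $|x-f(z)|$, and put $\Delta=(\mu-z_*)/s$. Then $|\Delta|\le2B|F(0)|\le2Bb$, and
$$
F(0)=J(\mu)\Delta+O(\eta b^2)+(f(z_*)-x)/s.
$$
Take the inner product with $F(0)$. Using (6) and $|f(z_*)-x|\le|f(u)-x|$, we get
$$
|F(0)|^2\le C\eta\,(b^3+b|\mu|)+b\,|f(u)-x|/s.
$$
Hence $\mathbb E|F(0)|^2\le C(\eta+\delta)$.

*Upper bound on $L$.* By (5) and (7), $\mathbb E_\varepsilon\ell=\frac12|F(0)|^2+\frac d2+O(\eta b)$. By (6) and (2),
$$
-\sum_j\log\sigma_j=-d\log s+\log\operatorname{vol}J(\mu)-\tfrac12\log\det R(\mu)+O(\eta b).
$$
The matrix $R$ has trace $d$ and eigenvalues at least $B^{-4}$, so $-\log\det R\le C\|R-I\|^2$. With part (b), this gives
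$$
L\le\mathbb E\big[\tfrac12|\mu|^2+\log\operatorname{vol}J(\mu)\big]-d\log s+C(\eta+\delta).
$$

Conditions (R1), (R3) and (4) imply $\mathbb E|u-\mu|^2\le Cs^2$. Replacing $\mu$ by $u$ in the last display therefore costs $O(\eta)$.

The law $\pi_u$ of $u$ satisfies $W_2(\pi_u,q)\le Cs$ and $\sqrt{\mathcal I(\pi_u|p)}\le\delta/s+C$. Lemma 2 and part (b) give
$$
\tfrac12\mathbb E|u|^2+\tfrac d2\log(2\pi)-H(u)=D_{\rm KL}(\pi_u\|p)\le C\big(\eta\log(1/s)+\delta\big).
$$
In particular $H(u)$ is finite, and
$$
L\le L_*+C\big(\eta\log(1/s)+\delta\big).\tag{10}
$$

*Lower bound on $L'$.* Assume $L'<\infty$. Draw the competitor's code $z'$ independently of $u$ given $x$, and let $\hat x$ be its reconstruction. Its expected KL term is at least the mutual information $\operatorname{MI}(x;z')$, which is at least $\operatorname{MI}(u;z')$.

Let $s'^2=(1+\delta)s^2$. The inequality
$$
|f(u)-\hat x|^2\le(1+\delta)|x-\hat x|^2+(1+\delta^{-1})|x-f(u)|^2
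$$
and (4) give
$$
L'\ge\frac{\mathbb E|f(u)-\hat x|^2}{2s'^2}+\operatorname{MI}(u;z')-\frac\delta2.
$$
Apply Gibbs' inequality to the conditional law of $u$ given $z'$, comparing it with the normalized integrand of Lemma 3. This gives
$$
\operatorname{MI}(u;z')\ge H(u)-\frac{\mathbb E|f(u)-\hat x|^2}{2s'^2}+\mathbb E\log\operatorname{vol}J(u)-\mathbb E\log Z(\hat x).
$$
By Lemma 3, $L'\ge L_*-C(\eta+\delta)$. Together with (10), this proves (a). ∎

### A.2 The linearized loss

**Proof of Theorem 2(b).** Rename the maps so that the local minimum is at $\phi=\mathrm{id}$. Varying $\log\sigma$ by bounded functions shows that $\sigma_j=s/|c_j(\mu)|$ almost surely.

Let $\phi_t\in\mathcal G$ be the flow of a smooth compactly supported field $v$. Put $\mu_t=\phi_{-t}(\mu)$ and $A_t=D\phi_t(\mu_t)$, and keep the variances optimal along the path. This changes $\log\sigma$ by $O(t)$ uniformly. Up to a constant, the loss is
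$$
\Phi(t)=\mathbb E\Big[\sum_i\log|J(\mu)A_te_i|+\tfrac12|\mu_t|^2\Big].\tag{11}
$$
Compact support permits differentiation under the expectation. From $A_t=(D\phi_{-t}(\mu))^{-1}$ we find
$$
\dot A=Dv,\qquad \ddot A=(Dv)^2-(v\cdot\nabla)Dv,\qquad \dot\mu=-v,\qquad \ddot\mu=Dv\,v.
$$

Suppose that $\gamma=|R_{jk}(z_0)|>0$ for some $j\ne k$ and some $z_0$ in the support of the mean codes. Take $\rho=\operatorname{sgn}(R_{jk}(z_0))\,|c_k(z_0)|/|c_j(z_0)|$, and define $a,\xi$ as in Definition 1. The function
$$
Q(z)=\frac{d^2}{dt^2}\sum_i\log|c_i+t\xi_iJa|\,\Big|_{t=0}=\sum_i\frac{\xi_i^2}{|c_i|^2}\Big(|Ja|^2-\frac{2(c_i\cdot Ja)^2}{|c_i|^2}\Big)
$$
is continuous. At $z_0$, each of the terms $i=j,k$ equals $2(1+\gamma)-2(1+\gamma)^2$. Thus $Q(z_0)=-4\gamma(1+\gamma)<0$.

Choose a smooth function $\chi_0$ with compact support in $\{Q<0\}$ and $\chi_0(z_0)\ne0$. For small $\lambda>0$, put
$$
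\Theta=\xi\cdot z/\lambda+\theta,\qquad \psi=\rho\lambda^2\chi_0\cos\Theta,\qquad v=(\partial_k\psi-z_k\psi)e_j-(\partial_j\psi-z_j\psi)e_k.
$$
Then $\operatorname{div}(pv)=0$, so the flow belongs to both groups. Moreover,
$$
v=\lambda\chi_0\sin\Theta\ a+\lambda^2\cos\Theta\ v_1,
$$
where the smooth compactly supported field $v_1$ does not depend on $\lambda$ or $\theta$.

Since $a\cdot\xi=0$, we have $\xi\cdot v=O(\lambda^2)$. It follows that $\dot A=\chi_0\cos\Theta\ a\xi^\top+O(\lambda)$, while $\ddot A$, $\dot\mu$ and $\ddot\mu$ are $O(\lambda)$. The average of $\Phi''(0)$ over $\theta$ is therefore
$$
\tfrac12\,\mathbb E\big[\chi_0(\mu)^2Q(\mu)\big]+O(\lambda).
$$
This is negative for small $\lambda$. So $\Phi''(0)<0$ for some $\theta$, contradicting local minimality. ∎

**Proof of Theorem 2(a).** First let $\mathcal G$ be the full group. By part (b), the nonnegative quantity (2) for $JA_t$ vanishes at $t=0$, and so does its derivative. Hence (11) gives
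$$
0=\Phi'(0)=\mathbb E[\operatorname{div}v(\mu)-\mu\cdot v(\mu)]=\mathbb E\Big[\frac{\operatorname{div}(pv)}{p}(\mu)\Big]
$$
for all smooth compactly supported $v$. The law of $\mu$, divided by $p$, thus has zero distributional gradient. So $\mu$ has law $p$.

Now take either group and any competitor $(\phi,\sigma')$. Optimize its variances and apply (2). At each $x$, its loss exceeds that of the local minimum by at least
$$
\log|\det D\phi(\phi^{-1}\mu)|+\tfrac12|\phi^{-1}\mu|^2-\tfrac12|\mu|^2=\log\frac{p}{\phi_\#p}(\mu),
$$
where $\phi_\#p$ is the pushforward density. This is zero if $\phi$ preserves $p$. For the full group its expectation is $D_{\rm KL}(p\,\|\,\phi_\#p)\ge0$. ∎

### A.3 Other proofs

**Proof of Corollary 1.** When $n=d$, the image of $f$ is open and closed, so $f$ is a diffeomorphism of $\mathbb R^d$. If $x$ has density $\pi_x$, then $u=f^{-1}(x)$ has density $(\pi_x\circ f)\operatorname{vol}J$. Hence $\sqrt{\mathcal I(u)}\le B\sqrt{\mathcal I(x)}+C\Lambda$. So (4) holds with $\delta=s(B\sqrt{\mathcal I(x)}+C\Lambda)$, which is at most $1$ for small $\beta$. Apply Theorem 3 with $\eta=\Lambda s$. ∎
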